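\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\te#1{\mathrm{e}^{#1}}
\def\td{\mathrm{d}}
\def\ti{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Exact tail asymptotics for a light-tailed L\'evy input queue\\ with proportional workload regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fluid queue that is fed by a spectrally positive L\'evy process with cumulant function $\psi$, and whose workload is repeatedly multiplied by random factors in $[0,1)$. The factors have an arbitrary law and the corrections may be infinitely frequent; they are encoded by a Bernstein function $\phi$. If $\theta=\theta(x)$ solves $\psi(\theta)=\phi(x\theta)$, then the steady-state workload satisfies
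\[
P(V>x)\sim C\,\big(\theta\psi'(\theta)-x\theta\phi'(x\theta)\big)^{-1/2}\exp\Big(-\int^x\theta(y)\,\td y\Big)
\]
for some $C\in(0,\infty)$. We prove this in two situations. In the first, corrections occur at a finite rate, and the input is non-lattice with a Cram\'er root inside the domain of $\psi$. In the second, the rate is infinite, the input is not deterministic, and its L\'evy measure integrates $y^{cy}$ at infinity for some $c>0$. Here $y^{cy}$ cannot be replaced by any function $y^{o(y)}$. No regular variation or smoothness is assumed. Under the same conditions the formula also gives the tail of the corresponding exponential functional of two independent L\'evy processes.
\end{abstract}

\section{Introduction}

This paper is concerned with the probability of a large workload in a queue that is regulated by proportional corrections. Palmowski, Vlasiou and Zwart~\cite{pvz} introduced a L\'evy-driven queue in which a controller acts at Poisson inspection times, and changes the workload and the input in the light of the extremes seen since the last inspection. One of their basic examples multiplies the workload by a constant, as the TCP protocol does. For light-tailed input they state a purely exponential tail estimate, under an exponential moment hypothesis on the unknown steady state. They also suggest reaching continuous regulation by letting the inspection rate grow. The moment hypothesis already fails for a uniformly distributed factor, and with infinitely frequent corrections the tail need not be exponential even on a logarithmic scale. We describe both situations by one formula.

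Specifically, let the net input be a spectrally positive L\'evy process $X$ with $E\te{\theta X(t)}=\te{t\psi(\theta)}$. Let $\Gamma(t)$ be the fraction of an initial amount of work that survives the corrections up to time $t$, and write $E\Gamma(t)^z=\te{-t\phi(z)}$. We show that the steady-state workload $V$ satisfies
\begin{equation}\label{main}
P(V>x)\sim \frac{C}{\sqrt{\theta\psi'(\theta)-x\theta\phi'(x\theta)}}\,\exp\Big(-\int_{x_0}^x\theta(y)\,\td y\Big),
\qquad \psi(\theta(x))=\phi(x\theta(x)),
\end{equation}
where $\theta=\theta(x)$. The correction mechanism is arbitrary. If its total rate is finite, we need a non-lattice input with an interior Cram\'er root. If the rate is infinite, we need a non-deterministic input whose L\'evy measure integrates $y^{cy}$ at infinity for some $c>0$; this is the right order of growth. Under the same conditions \eqref{main} holds, with its own constant, for the exponential functional $\int_0^\infty\Gamma(t-)\,\td X(t)$. We do not identify $C$ in general, and we do not treat inputs with merely exponential tails under infinitely frequent corrections.

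Several known results are instances or relatives of \eqref{main}. The closest concern the deterministic input $X(t)=t$. There, after work of Guillemin et al.~\cite{grz} and Maulik and Zwart~\cite{mz}, the formula was established by Haas~\cite{haas} under the condition $\limsup z\phi'(z)/\phi(z)<1$; Minchev and Savov~\cite{ms} obtained the asymptotics of the density and its derivatives. For Poisson input and $\phi(z)=z$, formula \eqref{main} is the integrated form of de Bruijn's estimate of the Dickman function~\cite{debruijn}. For perpetuities in which both the payments and the discount factors are random, thin tails have been studied mainly on the logarithmic scale \cite{gg,hw,kol}. Exact results of exponential or gamma type were obtained under specific hypotheses in \cite{dz,bdim}, and the recent preprint \cite{higher} gives exact asymptotics for a branching multiplicative Lindley recursion whose factors may approach one. The queue with finite correction rate is analysed by transforms in Boxma et al.~\cite{bkp} and Palmowski and Vlasiou~\cite{pv}. We are not aware of an earlier exact formula that allows both a general random input and an arbitrary correction mechanism.

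For a finite rate, with factors distributed as $A$, it follows that the tail is purely exponential if and only if $E(1-A)^{-1}<\infty$. In that case we compute the constant, which corrects the one stated in \cite{pvz,pv}. We also treat the model of \cite{pvz} with two Cram\'er inputs, when the rule is proportional at high levels and bounded but otherwise arbitrary at low levels. The case of two different inputs with the same Cram\'er root is excluded there.

The right-hand side of \eqref{main} is a Liouville--Green (WKB) approximation. Such expansions were used formally for state-dependent queues by Knessl et al.~\cite{kmst}, and tails of the form $\exp(-\int\theta)$ were proved for asymptotically homogeneous Markov chains by Denisov et al.~\cite{dkw}. With infinitely frequent corrections our process has no homogeneous limit, so that renewal theory is not available. We first use the duality between storage and ruin~\cite{siegmund} and two barrier functions to obtain \eqref{main} up to bounded factors. We then use a quantitative form of Wiener's Tauberian argument to show that the ratio of the two sides is almost constant on a sequence of windows. A maximum principle carries this information to all higher levels. Since one sequence of good windows is enough, no regularity is needed.

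The remaining sections are arranged in the following way. Section~\ref{s:model} defines the model and lists the assumptions. Section~\ref{s:prelim} contains the estimates on $\psi$ and $\phi$. In Section~\ref{s:eq} we derive two balance relations for the steady state. The main results are proved in Section~\ref{s:tail}, and Section~\ref{s:examples} discusses examples and the sharpness of the integrability condition.

\section{Model description}\label{s:model}

Let $X$ be a L\'evy process without negative jumps, with $X(0)=0$; subordinators are allowed. Write
\[
\psi(\theta)=\log E\te{\theta X(1)}=\mu\theta+\tfrac12\sigma^2\theta^2+\int_0^\infty(\te{\theta y}-1-\theta y)\,\Pi(\td y).
\]
Note that in \cite{pvz} the letter $\psi$ denotes the exponent of $-X$.

Let $\delta\geqslant0$, and let $\Lambda$ be a measure on $[0,1)$ with $\int(1-a)\Lambda(\td a)<\infty$; they are not both zero. Let $(t_i,a_i)$ be the atoms of a Poisson random measure with intensity $\td t\,\Lambda(\td a)$, independent of $X$. At time $t_i$ the workload is multiplied by $a_i$, and in addition work is released at $\delta$ times the current level. Thus
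\begin{equation}\label{sde}
V(t)=V(0)+X(t)-\delta\int_0^tV(s)\,\td s-\sum_{t_i\leqslant t}(1-a_i)V(t_i-)+\ell(t),
\end{equation}
where $\ell$ is the continuous regulator at zero. Inspections at rate $q$ with a random factor $A\in[0,1)$ correspond to $\delta=0$ and $\Lambda=qP(A\in\cdot)$. An atom of $\Lambda$ at $0$ represents clearing. Put
\[
\Gamma(t)=\te{-\delta t}\prod_{t_i\leqslant t}a_i,\qquad Z(t)=\int_0^t\Gamma(s-)\,\td X(s),\qquad \phi(z)=\delta z+\int(1-a^z)\,\Lambda(\td a).
\]
Then $E\Gamma(t)^z=\te{-t\phi(z)}$ for $z>0$, and every non-zero Bernstein function arises as $\phi$. We assume one of the following conditions.
\begin{itemize}
\item[(C1)] $q:=\phi(\infty)<\infty$. There is $\gamma>0$ with $\psi(\gamma)=q$, and $\psi$ is finite in a neighbourhood of $\gamma$. The process $X$ is not a compound Poisson process on a lattice $r\mathbb{Z}$.
\item[(C2)] $\phi(\infty)=\infty$, the process $X$ is not deterministic, and $\int_1^\infty y^{cy}\,\Pi(\td y)<\infty$ for some $c>0$. In this case we put $\gamma=\infty$.
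\end{itemize}
The non-lattice requirement is automatic when $X$ does not have monotone paths. The integral in (C2) is finite for bounded jumps, and for jumps with Poisson or Gaussian tails.

Since $X(1)$ has finite variance, $Z$ is the sum of an $L^2$-bounded martingale and an integrable monotone process. Hence $Z(\infty)$ exists and $E\sup_t|Z(t)|<\infty$. Solving \eqref{sde} and reversing time shows that $V(t)$ has the law of $\max\{\Gamma(t)V(0)+Z(t),\sup_{s\leqslant t}Z(s)\}$. The steady-state workload is therefore
\[
V=\sup_{t\geqslant0}Z(t).
\]
Without the regulator, the steady state of \eqref{sde} is $Z(\infty)$.

The dual process is $R(t)=(x-Z(t))/\Gamma(t)$, with expectation operator $E_x$. We only follow it until it leaves $(0,\infty)$. A clearing sends it to $+\infty$, where all functions below vanish. Its generator is
\begin{align*}
\cL f(x)={}&-\mu f'(x)+\tfrac12\sigma^2f''(x)+\int\big(f(x-y)-f(x)+yf'(x)\big)\Pi(\td y)\\
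&+\delta xf'(x)+\int\big(f(x/a)-f(x)\big)\Lambda(\td a).
\end{align*}
We call the first line the input part and the second line the correction part of $\cL$.

\section{Preliminaries on the Laplace exponents}\label{s:prelim}

\subsection{The local decay rate}

Given a root $\theta=\theta(x)>0$ of $\psi(\theta)=\phi(x\theta)$, we write
\[
z=x\theta,\qquad \lambda=\psi(\theta)=\phi(z),\qquad D=\theta\psi'(\theta)-z\phi'(z).
\]
These are functions of $x$, and a prime on them denotes the derivative in $x$. From $t^k\te{-t}\leqslant k!(1-\te{-t})$ and from concavity we have
\begin{equation}\label{bern}
|z^k\phi^{(k)}(z)|\leqslant k!\,\phi(z)\quad(k\geqslant1),\qquad \phi(z)\leqslant z\phi(1)\quad(z\geqslant1).
\end{equation}

\begin{lem}\label{root}
There is $x_0>0$ such that for $x\geqslant x_0$ the root $\theta(x)$ exists and is unique. It is smooth and non-decreasing, and $\theta(x)\to\gamma$. Moreover, $\theta/\lambda$ is bounded, and
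\begin{equation}\label{elastic}
D\geqslant\lambda/2,\qquad \frac{x\theta'}{\theta}=\frac{z\phi'(z)}{D}\in[0,2].
\end{equation}
\end{lem}

\begin{proof}
The function $\psi(\theta)/\theta$ is non-decreasing, strictly so under (C2). The function $\phi(x\theta)/\theta$ is non-increasing in $\theta$, strictly so under (C1). This gives uniqueness. For fixed $\theta_0\in(0,\gamma)$ we have $\phi(x\theta_0)>\psi(\theta_0)$ when $x$ is large. Under (C1) we have $\phi(x\gamma)\leqslant\psi(\gamma)$, and under (C2) we have $\psi(\theta)/\theta\to\infty$. Hence the root exists, it tends to $\gamma$, and $\theta/\lambda$ is bounded.

Under (C1), $z\phi'(z)\to0$ by dominated convergence, while $\theta\psi'(\theta)\geqslant\lambda\to q$. Under (C2), $z\phi'(z)\leqslant\lambda$, while $\theta\psi'(\theta)-\mu\theta\geqslant2(\lambda-\mu\theta)$ and $\theta=o(\lambda)$. In both cases $D\geqslant\lambda/2$ for large $x$. The implicit function theorem gives the rest.
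\end{proof}

In particular $z\to\infty$, and $\lambda$ is bounded away from zero. We write $f\lesssim g$ if, for every $\epsilon>0$, we have $|f|\leqslant z^\epsilon g$ for all large $x$, uniformly in any auxiliary variables. This notation absorbs constants. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{lem}\label{moments}
For all $\epsilon>0$ and all integers $k,m\geqslant0$,
\begin{equation}\label{bigjumps}
\int_{\theta y>z^\epsilon}(\theta y)^k\te{\theta y}\,\Pi(\td y)=O(z^{-m}).
\end{equation}
For every $k\geqslant1$,
\begin{equation}\label{derivs}
\theta^k\psi^{(k)}(\theta)\lesssim\lambda,\qquad (\log\theta)^{(k)}\lesssim x^{-k},\qquad (\log D)^{(k)}\lesssim x^{-k}.
\end{equation}
\end{lem}

\begin{proof}
Under (C1), estimate \eqref{bigjumps} holds because $\theta\leqslant\gamma$ and $\psi$ is finite beyond $\gamma$. Assume (C2) and $\Pi\neq0$. If $r>0$ and $\Pi(r,\infty)>0$, then $c_r\te{r\theta}\leqslant\psi(\theta)\leqslant z\phi(1)$ for large $x$. Hence
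\begin{equation}\label{thetalog}
\theta=O(\log z),\quad\text{and}\quad\theta=o(\log z)\text{ if $\Pi$ has unbounded support.}
\end{equation}
For bounded support, the integral in \eqref{bigjumps} is eventually zero. For unbounded support, $\theta y>z^\epsilon$ implies $y\geqslant z^{\epsilon/2}$ and therefore $\te{2\theta y}\leqslant y^{cy}$, with $c$ as in (C2), once $x$ is large. The integral is then at most $C\sup_{t>z^\epsilon}t^k\te{-t}$.

For $k\geqslant2$ and $t\geqslant0$ we have $t^k\te{t}\leqslant C(1+t)^k(\te{t}-1-t)$. Splitting at $\theta y=z^\epsilon$ gives $\theta^k\psi^{(k)}(\theta)\leqslant Cz^{k\epsilon}(\lambda-\mu\theta)+O(1)$, which is the first bound in \eqref{derivs}. For $k=1$ use $\lambda\leqslant\theta\psi'(\theta)\leqslant\lambda+\theta^2\psi''(\theta)$.

Put $\Psi_k=\theta^k\psi^{(k)}(\theta)$, $\Phi_k=z^k\phi^{(k)}(z)$ and $\varrho=\Phi_1/D$. By \eqref{elastic},
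\[
x\Psi_k'=\varrho\,(k\Psi_k+\Psi_{k+1}),\qquad x\Phi_k'=(1+\varrho)(k\Phi_k+\Phi_{k+1}).
\]
So repeated application of $x\,\td/\td x$ to $\log\theta$ or $\log D$ produces polynomials in the ratios $\Psi_k/D$ and $\Phi_k/D$. All these ratios are $\lesssim1$.
\end{proof}

\subsection{Barrier functions}

For $x\geqslant x_0$ define
\begin{equation}\label{h}
h(x)=D(x)^{-1/2}\exp\Big(-\int_{x_0}^x\theta(y)\,\td y\Big),\qquad h_\pm(x)=h(x)\exp\big(\pm z(x)^{-1/2}\big).
\end{equation}
For $x<x_0$ give each function its value at $x_0$. Let $f$ be one of $h,h_+,h_-$, and write $-f'/f=\theta+\kappa$. By \eqref{derivs}, we have $\kappa\lesssim1/x$, $\kappa'\lesssim1/x^2$ and $\theta''\lesssim\theta/x^2$. By \eqref{elastic}, both $\theta$ and $z$ vary by bounded factors on $[x/2,2x]$. Put
\[
\alpha=\kappa/\theta\lesssim1/z,\qquad\beta=\theta'/\theta^2\lesssim1/z.
\]
Taylor's formula gives
\begin{equation}\label{taylor}
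\log\frac{f(x+t/\theta)}{f(x)}+t+\alpha t+\tfrac12\beta t^2\lesssim\frac{t^2+|t|^3}{z^2},\qquad|t|\leqslant z/2.
\end{equation}
Further, $\theta$ is non-decreasing, $D$ is bounded below and $D\lesssim z$. So for large $x$,
\begin{equation}\label{global}
f(x+t/\theta)\leqslant z\,\te{-t}f(x)\qquad\text{for all }t\in\mathbb{R}.
\end{equation}

\begin{lem}\label{barrier}
There is $x_1>x_0$ such that $\pm\cL h_\pm\geqslant\frac15\lambda z^{-3/2}h_\pm$ on $[x_1,\infty)$.
\end{lem}

\begin{proof}
Let $f=h_\pm$, and write
\[
\frac{f(x+t/\theta)}{f(x)}=\te{-t}\big(1-\alpha t-\tfrac12\beta t^2\big)+r(t).
\]
By \eqref{taylor}, $r(t)\lesssim z^{-2}(t^2+t^4)\te{-t}$ for $|t|\leqslant2z^{1/4}$. In particular $r(0)=r'(0)=0$ and $r''(0)\lesssim z^{-2}$. By \eqref{global}, $|r(t)|\leqslant2zt^2\te{-t}$ for $|t|\geqslant z^{1/4}$.

The input part of $\cL$ multiplies the function $\te{-sx}$ by $\psi(s)$. Differentiating this relation in $s$, we find that the input part of $\cL f/f$ equals
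\[
\psi(\theta)+\alpha\theta\psi'(\theta)-\tfrac12\beta\theta^2\psi''(\theta)+\tfrac12\sigma^2\theta^2r''(0)+\int r(-\theta y)\,\Pi(\td y).
\]
The last two terms are $\lesssim\lambda z^{-2}$ by Lemma~\ref{moments}.

For the correction part put $s=z\log(1/a)$. Then $x/a=x+t/\theta$ with $t=z(\te{s/z}-1)\geqslant s$, and $t=s+s^2/(2z)+O(s^3/z^2)$ for $s\leqslant z^{1/4}$. Using \eqref{taylor} for these $s$, and \eqref{global} for larger $s$, we get
\[
\frac{f(x/a)}{f(x)}-\te{-s}\Big(1-\alpha s-\tfrac12\big(\beta+z^{-1}\big)s^2\Big)\lesssim z^{-2}(1-\te{-s}),\qquad0<s\leqslant\infty.
\]
Integrate with respect to $\Lambda$, and add $\delta xf'/f=-\delta z(1+\alpha)$. Up to an error $\lesssim\lambda z^{-2}$, the correction part of $\cL f/f$ equals
\[
-\phi(z)-\alpha z\phi'(z)+\tfrac12\big(\beta+z^{-1}\big)z^2\phi''(z).
\]

Now $\theta'\psi'(\theta)=z'\phi'(z)$, $\theta'/\theta=\theta\beta$ and $z'/z=\theta(\beta+z^{-1})$. Hence
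\[
D'/\theta=\beta\theta^2\psi''(\theta)-\big(\beta+z^{-1}\big)z^2\phi''(z).
\]
The main terms of the two parts therefore add up to $(\kappa D-D'/2)/\theta$. Since $\kappa=D'/(2D)\mp(z^{-1/2})'$, this equals
\[
\pm\frac12z^{-1/2}\,\frac{z'}{z}\,\frac D\theta .
\]
As $z'/z\geqslant1/x$ and $D\geqslant\lambda/2$, its modulus is at least $\lambda z^{-3/2}/4$, which dominates the errors.
\end{proof}

\subsection{Estimates in the complex plane}

For real $\omega$ put $\zeta=1+\ti\omega$ and
\[
H(\omega)=\psi(\theta\zeta)-\phi(z\zeta).
\]
Then $H(0)=0$ and $H'(0)=\ti D$. For $k\geqslant2$ we have $|H^{(k)}(\omega)|\leqslant\theta^k\psi^{(k)}(\theta)+|z^k\phi^{(k)}(z)|$. Consequently $H^{(k)}(\omega)\lesssim\lambda$ for every $k\geqslant0$, uniformly for bounded $\omega$. The next lemma plays the role of a non-lattice condition.

\begin{lem}\label{nonres}
For every $K\geqslant2$ there is a sequence of values $x\to\infty$ along which $\lambda|\omega|\lesssim|H(\omega)|$, uniformly in $|\omega|\leqslant K$.
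\end{lem}

\begin{proof}
Let $Q=\lambda+\theta^2\psi''(\theta)+z^2|\phi''(z)|$ and $\omega_0=\lambda/(2Q)$, so that $1/\omega_0\lesssim1$. For $|\omega|\leqslant\omega_0$ we have $|H(\omega)|\geqslant D|\omega|-Q\omega^2/2\geqslant\lambda|\omega|/4$. It remains to show that $\lambda\omega^2\lesssim|H(\omega)|$ for $\omega_0\leqslant|\omega|\leqslant K$.

Under (C1), $\omega_0$ is bounded away from zero, and $H(\omega)\to\psi(\gamma\zeta)-\psi(\gamma)$ locally uniformly. The limit has no zero $\omega\neq0$, because $X$ is non-lattice. This settles that case.

Under (C2) we use the identity
\begin{equation}\label{ReH}
-\Re H(\omega)=\tfrac12\sigma^2\theta^2\omega^2+\int(1-\cos\omega\theta y)\te{\theta y}\,\Pi(\td y)+\int_{(0,1)}\big(1-\cos(\omega z\log a)\big)a^z\,\Lambda(\td a).
\end{equation}
If $\Pi=0$, then $\lambda\leqslant\sigma^2\theta^2$ for large $x$, and the first term is enough.

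Suppose that $\Pi\neq0$ and $\delta>0$. Then $\lambda\sim\delta z$, and $|\Im\phi(z\zeta)-\delta z\omega|\leqslant|\omega|(\lambda-\delta z)$. So $|\Im\phi(z\zeta)|\geqslant\lambda|\omega|/2$ for large $x$. On the other hand,
\[
|\Im\psi(\theta\zeta)|\leqslant C\theta^2+\int_{\theta y>1}|\sin\omega\theta y|\,\te{\theta y}\,\Pi(\td y)\leqslant C\theta^2+C\big(\lambda|H(\omega)|\big)^{1/2},
\]
by the Cauchy--Schwarz inequality, \eqref{ReH}, and the bound $\int_{\theta y>1}\te{\theta y}\Pi(\td y)\leqslant C\lambda$. By \eqref{thetalog}, $\theta^2=o(\lambda\omega_0)$. Thus $\lambda|\omega|/4\leqslant|H|+C(\lambda|H|)^{1/2}$, which gives $|H|\geqslant c\lambda\omega^2$.

Finally, suppose that $\delta=0$, so that $\Lambda$ has infinite mass. Put
\[
m_n=\Lambda\{2^{-n-1}<\log(1/a)\leqslant2^{-n}\},\quad S_n=\Lambda\{\log(1/a)>2^{-n-1}\},\quad T_n=\sum_{j>n}2^{n-j}m_j.
\]
Then $\phi(2^n)\leqslant S_n+T_n$, $S_n\to\infty$, $0<2^{-n}T_n\to0$, and
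\[
S_{n+1}=S_n+m_{n+1},\qquad T_{n+1}=2T_n-m_{n+1}.
\]
Assume that $m_{n+1}\leqslant n^{-2}(S_n+T_n)$ for all $n\geqslant n_0\geqslant2$. If $T_n\geqslant S_n$ for one such $n$, then $T_{n+1}\geqslant2(1-n^{-2})T_n\geqslant S_{n+1}$. By induction $2^{-n}T_n$ stays away from zero, which is impossible. Otherwise $S_{n+1}\leqslant(1+2n^{-2})S_n$ for all $n\geqslant n_0$, so that $S_n$ is bounded, which is also impossible.

Hence $m_{n+1}\geqslant n^{-2}\phi(2^n)$ for infinitely many $n$. For these $n$ choose $x$ with $z=2^{n+1}/K$. On the set that defines $m_{n+1}$ we have $1/(2K)<z\log(1/a)\leqslant1/K$. The last term in \eqref{ReH} is therefore at least $c\,\omega^2m_{n+1}\geqslant c\,\omega^2\lambda/n^2$, and $n\lesssim1$.
\end{proof}

The workload process itself has a slightly different symbol, in which $\phi$ is replaced by
\[
\phi_*(z)=\delta z+\int\big(1-\te{-z(1-a)}\big)\Lambda(\td a).
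\]
On $[0,\infty)$ this function is increasing and concave, with $\phi_*(0)=0$ and $\phi_*\leqslant\phi$.

\begin{lem}\label{freeze}
For every $K$ and $k\geqslant0$ there is $C$ such that, for large $x$, all $v\in\mathbb{R}$ and $|\omega|\leqslant K$,
\[
\Big|\frac{\partial^k}{\partial\omega^k}\big(\phi_*(\theta v^+\zeta)-\phi(z\zeta)\big)\Big|\leqslant C\lambda\,\frac{1+\theta|v-x|}{z}.
\]
\end{lem}

\begin{proof}
By Cauchy's estimates it suffices to treat $k=0$, for complex $\zeta$ with $\Re\zeta\geqslant1/2$ and $|\zeta|\leqslant K+2$. Since $|\phi_*'(r\zeta)|\leqslant\phi_*'(r/2)$ for $r>0$, concavity gives
\[
|\phi_*(\theta v^+\zeta)-\phi_*(z\zeta)|\leqslant2|\zeta|\,|\phi_*(\theta v^+/2)-\phi_*(z/2)|\leqslant2|\zeta|\,\lambda\,\theta|v-x|/z.
\]
For $a\geqslant1/2$ we have $0\leqslant\log(1/a)-(1-a)\leqslant(1-a)^2$, and so
\[
|\te{-z\zeta(1-a)}-a^{z\zeta}|\leqslant|\zeta|z(1-a)^2\te{-z(1-a)/2}\leqslant Cz^{-1}\big(1-\te{-z(1-a)}\big).
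\]
For $a<1/2$ the left-hand side is at most $2\te{-z/4}$. Hence $|\phi_*(z\zeta)-\phi(z\zeta)|\leqslant C\lambda/z$.
\end{proof}

\section{Equilibrium distribution}\label{s:eq}

Our argument uses only two balance relations. We allow a source term in them, in order to cover the regulated queue with two inputs as well.

Let $\pi$ be a finite measure on $\mathbb{R}$ whose tail $u(x)=\pi(x,\infty)$ is positive for all $x$. Let $g$ be a bounded measurable function on $(0,\infty)$. We call $g$ \emph{light} if, for all large $x$, we have $0\leqslant g(x)\leqslant C\te{-\gamma'x}$ with some $\gamma'>\gamma$ under (C1), and $g(x)=0$ under (C2). For a light $g$, the ratio $g/h$ decays exponentially in $z$.

For $x_1\leqslant b<n$ let $T$ be the exit time of $R$ from $(b,n)$. Dynkin's formula for the bounded function $h_+$, together with Lemma~\ref{barrier}, shows that $E_xT<\infty$. The two relations are as follows.
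\begin{itemize}
\item[(E1)] For $x_1\leqslant b<x<n$, we have $u(x)=E_x\big[u(R(T))+\int_0^Tg(R(t))\,\td t\big]$.
\item[(E2)] There is a finite signed measure $\chi$ on $\mathbb{R}$, with density $g$ on $(0,\infty)$, such that
\[
\int\te{sv}\big(\psi(s)-\phi_*(sv^+)\big)\pi(\td v)+s\int\te{sv}\chi(\td v)=0,\qquad0<\Re s<\gamma.
\]
\end{itemize}

\begin{lem}\label{maxp}
Assume (E1), and let $b\geqslant x_1$. Let $f$ be bounded and measurable, twice continuously differentiable near $[b,\infty)$, and let $f(x)\to0$ as $x\to\infty$. If $\cL f\leqslant-g$ on $(b,\infty)$ and $f\geqslant u$ on $(-\infty,b]$, then $f\geqslant u$ everywhere. The same holds with all three inequalities reversed.
\end{lem}

\begin{proof}
Dynkin's formula and (E1) give $(f-u)(x)\geqslant E_x(f-u)(R(T))\geqslant-\sup_{y\geqslant n}|f(y)-u(y)|$. Let $n\to\infty$. The reversed statement is proved in the same way.
\end{proof}

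\begin{lem}\label{bounds}
If (E1) holds with a light $g$, then $ch\leqslant u\leqslant Ch$ on $\mathbb{R}$. In particular, $\int\te{sv}\pi(\td v)<\infty$ for $0\leqslant s<\gamma$.
\end{lem}

\begin{proof}
By Lemma~\ref{barrier} we can choose $b$ with $0\leqslant g\leqslant-\cL h_-$ on $(b,\infty)$. On $(-\infty,b]$ the functions $u$ and $h_\pm$ are bounded above and away from zero. Apply Lemma~\ref{maxp} to $Ch_-$ and $ch_+$.
\end{proof}

\begin{lem}\label{steady}
The laws of $V$ and of $Z(\infty)$ have positive tails and satisfy (E1) and (E2) with $g=0$.
\end{lem}

\begin{proof}
Under (C1), $X$ can exceed any level before the first correction. Under (C2), $X$ has a Gaussian part or positive jumps, so that $Z(1)$ is unbounded above. Also, $Z(\infty)=Z(t)+\Gamma(t)Z'(\infty)$ with an independent copy $Z'$ of $Z$. Hence both tails are positive.

After time $T$ we have $Z(T+\cdot)=Z(T)+\Gamma(T)Z'(\cdot)$, and $Z<x$ before $T$. The conditional probability of $\{V>x\}$, respectively $\{Z(\infty)>x\}$, given the past at $T$ is therefore $u(R(T))$. This is (E1).

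By Lemma~\ref{bounds}, both laws have exponential moments of every order in $[0,\gamma)$. Apply It\^o's formula to $\te{sV(t)}$ for the stationary solution of \eqref{sde}. For small $\Re s>0$ the martingale part is square integrable, and we obtain
\[
E\big[\te{sV}(\psi(s)-\phi_*(sV))\big]+sE\ell(1)=0.
\]
Here $E\ell(1)<\infty$ by \eqref{sde}. This is (E2), with $\chi$ a point mass at zero.

For $Z(\infty)$ there is no regulator. At a point $v<0$ the corrections contribute
\[
-\delta sv\te{sv}+\int(\te{sav}-\te{sv})\Lambda(\td a)=s\int\te{sr}\chi_v(\td r),
\]
where $\chi_v$ has an atom $\delta|v|$ at $v$ and the density $\Lambda\{a:av>r\}$ on $(v,0)$. Its total mass is $\phi(1)|v|$. So $\chi=\int_{v<0}\chi_v\,\pi(\td v)$ is finite, and (E2) holds for small $\Re s$. In both cases the identity extends to $0<\Re s<\gamma$ by analyticity.
\end{proof}

\section{Tail behaviour}\label{s:tail}

We first show that the ratio $w=u/h$ is almost constant on a sequence of windows.

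\begin{lem}\label{flat}
Assume (E1) and (E2) with a light $g$. For every $\epsilon>0$ there are arbitrarily large $x$ such that the oscillation of $w$ on $[x-z^{1/4}/\theta,\,x]$ is at most $\epsilon$.
\end{lem}

\begin{proof}
Let $\hat\pi$ and $\hat\chi$ be the images of $\te{\theta(v-x)}\pi(\td v)/h(x)$ and $\te{\theta(v-x)}\chi(\td v)/h(x)$ under the map $v\mapsto y=\theta(v-x)$. Put
\[
J(t)=\frac{\te{t}u(x+t/\theta)}{h(x)}=\int_{(t,\infty)}\te{t-y}\,\hat\pi(\td y).
\]
By \eqref{taylor}, \eqref{global} and Lemma~\ref{bounds},
\begin{equation}\label{J}
J(t)=w(x+t/\theta)+o(1)\leqslant C\quad\text{for }|t|\leqslant z^{1/3},\qquad J(t)\leqslant Cz\quad\text{for all }t.
\end{equation}
Also $\hat\pi(t,t+1]\leqslant\mathrm{e}J(t)$.

Let $\epsilon<1/2$. Choose a probability density $k$ in the Schwartz class, with $\int_{|r|>\epsilon}k(r)\,\td r\leqslant\epsilon$, whose Fourier transform is supported in some interval $[-K,K]$, $K\geqslant2$. Then
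\[
(k*J)(t)=\int k_1(y-t)\,\hat\pi(\td y),\qquad k_1(y)=\int_{-y}^\infty k(r)\te{-y-r}\,\td r=\int p(\omega)\te{\ti\omega y}\,\td\omega,
\]
where $p$ is smooth and supported in $[-K,K]$. Let $x\to\infty$ along the sequence of Lemma~\ref{nonres}, and put
\[
B(\omega)=\ti\omega p(\omega)\lambda/H(\omega).
\]
The function $H(\omega)/\omega=\int_0^1H'(r\omega)\,\td r$ has derivatives $\lesssim\lambda$. By Lemma~\ref{nonres}, $B$ and each of its derivatives are therefore $\lesssim1$.

Relation (E2) with $s=\theta\zeta$ reads
\[
H(\omega)\int\te{\ti\omega y}\hat\pi(\td y)=\int\te{\ti\omega y}\big(\phi_*(\theta v^+\zeta)-\phi(z\zeta)\big)\hat\pi(\td y)-\theta\zeta\int\te{\ti\omega y}\hat\chi(\td y).
\]
Multiply by $B(\omega)\te{-\ti\omega t}/\lambda$ and integrate over $\omega$. The left-hand side becomes $-(k*J)'(t)$. On the right-hand side, integrate by parts in $\omega$ eight times, and use Lemma~\ref{freeze} and the boundedness of $\theta/\lambda$. This gives
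\begin{equation}\label{slope}
(k*J)'(t)\lesssim\frac1z\int\frac{1+|y|}{(1+|y-t|)^8}\,\hat\pi(\td y)+\int\frac{|\hat\chi|(\td y)}{(1+|y-t|)^8}.
\end{equation}
We have used that $\theta<\gamma$, which holds unless $\phi$ is constant, that is, unless every correction is a clearing. In that case apply (E2) with $s=\theta_1+\ti\omega\theta$ and $\theta_1<\theta$. After the integration over $\omega$ the integrands decay rapidly in $y$, so that we may let $\theta_1\uparrow\theta$ by dominated convergence, and \eqref{slope} follows again.

Let $|t|\leqslant2z^{1/4}$. By \eqref{J}, the first term in \eqref{slope} is $O(z^{-3/4})$. For the second term, \eqref{global} gives $\te{y}/h(x)\leqslant z/h(v)$. Since $g$ is light, $|\hat\chi|$ has total mass $O(z)$, and mass $O(z^{-1})$ on $\{y>-z/2\}$. So the second term is $O(z^{-1})$. It follows that the oscillation of $k*J$ on $|t|\leqslant2z^{1/4}$ tends to zero.

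Finally, $\te{-t}J(t)$ is non-increasing. With \eqref{J} this gives, for $|t|,|t'|\leqslant z^{1/4}$,
\[
(1-\epsilon)\te{-2\epsilon}J(t)\leqslant(k*J)(t-\epsilon)=(k*J)(t'+\epsilon)+o(1)\leqslant\te{2\epsilon}J(t')+C\epsilon+o(1).
\]
Hence the oscillation of $w$ on the window is at most $C\epsilon+o(1)$, with $C$ independent of $\epsilon$. Since $\epsilon$ was arbitrary, the lemma follows.
\end{proof}

We can now prove the main result. Recall the function $h$ from \eqref{h}.

\begin{theorem}\label{thm}
Assume (C1) or (C2). There are constants $C_V,C_Z\in(0,\infty)$ such that
\[
P(V>x)\sim C_V\,h(x),\qquad P(Z(\infty)>x)\sim C_Z\,h(x),\qquad x\to\infty.
\]
More generally, $u/h$ has a finite positive limit whenever $\pi$ satisfies (E1) and (E2) with a light $g$.
\end{theorem}

\begin{proof}
By Lemma~\ref{steady} it suffices to prove the last statement. By Lemma~\ref{bounds}, $w$ is bounded above, and bounded below by some $c>0$. Fix $\epsilon<c/4$. Take a large level $b$ supplied by Lemma~\ref{flat}, and put $\Delta=z(b)^{1/4}/\theta(b)$. Define
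\[
h_b=h\,\ind_{(-\infty,\,b-\Delta)},\qquad f^+=(w(b)+2\epsilon)h_-+C_1h_b,\qquad f^-=(w(b)-2\epsilon)h_+-C_1h_b.
\]
We can choose $C_1$, independently of $b$, such that $f^-\leqslant u\leqslant f^+$ on $(-\infty,b-\Delta)$. The same inequalities hold on $[b-\Delta,b]$ when $b$ is large, because $|w-w(b)|\leqslant\epsilon$ there and $h_\pm/h\to1$.

For every $x>b$ we have $\theta(x)(x-b+\Delta)\geqslant z(x)^{1/4}/2$. Indeed, for $x\leqslant2b$ we have $\theta(x)\Delta\geqslant(b\theta(x))^{1/4}$, and for $x>2b$ we have $\theta(x)(x-b)\geqslant z(x)/2$. By \eqref{global} and \eqref{bigjumps}, it follows that
\[
0\leqslant\cL h_b(x)=\int_{y>x-b+\Delta}h(x-y)\,\Pi(\td y)\leqslant zh(x)\int_{\theta y>z^{1/4}/2}\te{\theta y}\,\Pi(\td y)\leqslant\lambda z^{-2}h(x)
\]
for all $x>b$, provided that $b$ is large. Likewise $0\leqslant g\leqslant\lambda z^{-2}h$ on $(b,\infty)$. Lemma~\ref{barrier} now shows that $\cL f^+\leqslant-g\leqslant\cL f^-$ on $(b,\infty)$. By Lemma~\ref{maxp}, $f^-\leqslant u\leqslant f^+$ everywhere. Therefore
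\[
w(b)-2\epsilon\leqslant\liminf_{x\to\infty}w(x)\leqslant\limsup_{x\to\infty}w(x)\leqslant w(b)+2\epsilon.
\]
As $\epsilon$ is arbitrary, $w$ converges.
\end{proof}

We turn to the model of \cite{pvz}. It has two spectrally positive inputs $X_0$ and $X_1$ with non-monotone paths; write $\psi_i(\theta)=\log E\te{\theta X_i(1)}$. Inspections occur at rate $q$. At each inspection, an independent copy of a random function $F=(F^{(1)},F^{(2)})$ determines the new workload and the new input. Its arguments are the workload $v$ and a vector $\bar j\in\{0,1\}^3$, which records the current input and whether an upper and a lower threshold were reached during the last cycle. We assume that, for some level $M$ and some random factor $A\in[0,1)$,
\begin{equation}\label{rule}
F(v,\bar j)=(Av,0)\quad\text{for }v\geqslant M,\qquad F^{(1)}(v,\bar j)\leqslant M\quad\text{for }v<M.
\end{equation}
Below $M$ the rule is otherwise arbitrary. Consider a stationary version of the system, and let $U$ be the workload just before an inspection. By PASTA, $U$ has the law of the steady-state workload.

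We need two standard facts, for which see \cite[Section 3]{pv}. Let $Y$ be a non-monotone spectrally positive process $X$, reflected at zero and started from $v$. Let $e_q$ be an independent exponential time with rate $q$, let $\overline X$ be the running supremum of $X$, and let $\Phi>0$ solve $\psi(-\Phi)=q$. Then
\begin{equation}\label{refl}
Y(e_q)\stackrel{d}{=}\max\{v+X(e_q),\overline X(e_q)\},\qquad E\te{sY(e_q)}=\frac{q}{q-\psi(s)}\Big(\te{sv}+\frac s\Phi\te{-\Phi v}\Big),\quad0<\Re s<\gamma.
\end{equation}

\begin{theorem}\label{two}
Assume \eqref{rule}. Suppose that $X_0$ satisfies (C1) with $\phi(z)=q(1-EA^z)$ and root $\gamma$, and let $h$ be the corresponding function \eqref{h}.
\begin{enumerate}
\item If $X_1$ has the same law as $X_0$, or if $\psi_1(\gamma')<q$ for some $\gamma'>\gamma$, then $P(U>x)\sim Ch(x)$.
\item If $X_1$ satisfies (C1) with a root $\gamma_1<\gamma$, and is used with positive probability, then $P(U>x)\sim C\te{-\gamma_1x}$.
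\end{enumerate}
In both cases $C\in(0,\infty)$.
\end{theorem}

\begin{proof}
If the two inputs have the same law, label every cycle by $0$. Let $\pi$ and $\pi_1$ be the law of $U$ restricted to cycles with input $0$ and input $1$, and let $u$ and $u_1$ be their tails. Let $\nu$ be the law of the corrected workload, restricted to the event that input $0$ is chosen. By stationarity, $\pi$ and $\nu$ have the same mass $m$, and $m\geqslant P(U\geqslant M)>0$. Put
\[
g(x)=q\big(\nu(x,\infty)-Eu(x/A)\big),\qquad x\geqslant0,
\]
with $x/0=\infty$. For $x\geqslant M$ we have $\nu(x,\infty)=P(AU>x)$, and so $g(x)=qEu_1(x/A)$.

Take $X=X_0$. By \eqref{refl},
\[
u(x)=mP\big(\overline X(e_q)>x\big)+E\big[\nu(x-X(e_q),\infty);\ \overline X(e_q)\leqslant x\big].
\]
In particular $u>0$. Let $e_q$ be the first correction time of $R$, and let $\rho=\inf\{t:X(t)>x\}$. The last identity becomes
\[
u(x)=E_x\Big[m\ind\{\rho<e_q\}+u(R(e_q))\ind\{\rho>e_q\}+\int_0^{\rho\wedge e_q}g(R(t))\,\td t\Big].
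\]
The strong Markov property gives (E1) with $T\wedge e_q$ in place of $T$. Iterating over the correction times gives (E1) itself.

Consider case 1. Cycles with input $1$ start in $[0,M]$, so that $u_1(x)\leqslant P(\overline X_1(e_q)>x-M)\leqslant\te{-\gamma'(x-M)}$, unless $u_1=0$ by our labelling. Hence $g$ is light. By \eqref{refl} and the definition of $g$,
\[
(q-\psi_0(s))\int\te{sv}\pi(\td v)=q\int E\te{sAv}\,\pi(\td v)+s\int_0^\infty\te{sx}g(x)\,\td x+\frac{qs}\Phi\int\te{-\Phi v}\nu(\td v).
\]
Since $\te{sv}\phi_*(sv)=q(\te{sv}-E\te{sAv})$, this is (E2). Theorem~\ref{thm} gives $u\sim Ch$, and $u_1=o(h)$.

Consider case 2. The preceding argument applies to $\pi_1$, with input $X_1$, factor $0$, and a source that vanishes beyond $M$. It gives $u_1(x)\sim C\te{-\gamma_1x}$. As $A<1$, dominated convergence then shows that $g(x)=o(\te{-\gamma_1x})$. The function $f(x)=\te{-\gamma_1x^+}$ satisfies $\cL f\leqslant(\psi_0(\gamma_1)-q+o(1))f$, and $\psi_0(\gamma_1)<q$. For every $\epsilon>0$, Lemma~\ref{maxp} therefore gives $u\leqslant\epsilon f+C_\epsilon h_-$. Thus $u(x)=o(\te{-\gamma_1x})$.
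\end{proof}

\section{Examples}\label{s:examples}

\subsection{A TCP-like control with a random factor}

Let $\Lambda=qP(A\in\cdot)$ and $\delta=0$, and assume (C1). Then $D\to\gamma\psi'(\gamma)$ and $\psi(\gamma)-\psi(\theta)=qEA^{x\theta}$. Hence $\int^\infty(\gamma-\theta(x))\,\td x$ is finite exactly when $\int^\infty EA^z\,\td z$ is finite. By Theorem~\ref{thm},
\[
\lim_{x\to\infty}\te{\gamma x}P(V>x)\ \text{ is finite if }E(1-A)^{-1}<\infty,\text{ and infinite otherwise.}
\]
Suppose that the limit is finite and that $X$ has non-monotone paths. The limit equals $\lim_{s\uparrow\gamma}(\gamma-s)E\te{sV}/\gamma$, so that \eqref{refl} gives
\begin{equation}\label{const}
\lim_{x\to\infty}\te{\gamma x}P(V>x)=\frac{q}{\gamma\psi'(\gamma)}\Big(E\te{\gamma AV}+\frac\gamma\Phi E\te{-\Phi AV}\Big),
\end{equation}
where $A$ and $V$ are independent.

\begin{remark}
The constant in Theorem~6.2 of the arXiv version of \cite{pvz}, repeated in \cite[Eq.~(59)]{pv}, amounts to \eqref{const} with $E\te{-\Phi AV}$ in place of $E\te{\gamma AV}$. It is too small unless $A=0$. The proof in \cite{pvz} discards $P(X(e_q)+AV>x)$, which is of the same order as $P(V>x)$.
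\end{remark}

For an example with an infinite limit, let $\log(1/A)$ have a gamma law, so that $EA^z=(1+z)^{-\eta}$. If $1/2<\eta\leqslant1$, then $\gamma-\theta(x)=q(\gamma x)^{-\eta}/\psi'(\gamma)+O(x^{-2\eta})$. The value $\eta=1$ gives the uniform collapses studied in \cite{bkp}, for which
\[
P(V>x)\sim Cx^{q/(\gamma\psi'(\gamma))}\te{-\gamma x}.
\]
For $1/2<\eta<1$ we obtain
\[
P(V>x)\sim C\exp\Big(-\gamma x+\frac{q\,x^{1-\eta}}{(1-\eta)\gamma^\eta\psi'(\gamma)}\Big).
\]

\subsection{Infinitely frequent corrections}

Take a Brownian input with $\psi(\theta)=\theta^2$, and let $\phi(z)=z^\eta$ with $0<\eta\leqslant1$. Then $\theta(x)=x^{\eta/(2-\eta)}$ and $D=(2-\eta)\theta^2$. Hence
\[
P(V>x)\sim Cx^{-\eta/(2-\eta)}\exp\Big(-\frac{2-\eta}{2}\,x^{2/(2-\eta)}\Big).
\]
This family runs from nearly exponential tails to the Gaussian tail of the reflected Ornstein--Uhlenbeck process.

For a unit Poisson input and $\phi(z)=z$, the root solves $\te{\theta}=1+x\theta$, and $D\sim x\theta^2$. We recover the tail of the Dickman law \cite{debruijn} up to its constant. Theorem~\ref{thm} gives an equally precise result for every input with bounded jumps and every unbounded $\phi$. If $r>0$ is the right endpoint of the support of $\Pi$, then $\log\psi(\theta)\sim r\theta$, and so $\theta(x)\sim r^{-1}\log\phi(x)$. This function is slowly varying, and the leading order of \eqref{main} is $-\log P(V>x)\sim r^{-1}x\log\phi(x)$.

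\subsection{Sharpness of the integrability condition}

Let $\epsilon(y)$ be any positive function that tends to zero as $y\to\infty$. We construct a compound Poisson input with all exponential moments finite and with $\int_1^\infty y^{\epsilon(y)y}\,\Pi(\td y)<\infty$, for which \eqref{main} fails even up to bounded factors.

Take $\phi(z)=z$, and let $\Pi$ have atoms of mass $p_n$ at increasing points $b_n$, starting with $b_1=1$ and $p_1=1/2$. For $n\geqslant2$ put $c_n=1/(16b_{n-1})$ and $p_n=b_n^{-c_nb_n}$, where $b_n$ is so large that
\[
c_n\log b_n\geqslant n,\qquad\epsilon(b_n)\leqslant c_n/2,\qquad p_nb_n\leqslant p_{n-1}b_{n-1}/2.
\]
The first two requirements give the stated integrability, and the third gives $\sum_np_n\leqslant1$.

Here $V=\int_0^\infty\te{-t}\,\td X(t)$. Write $V=V'+V''$, where $V'$ collects the jumps smaller than $b_n$. We have $\log E\te{sV'}\leqslant\te{sb_{n-1}}$ for $s>0$. The choice $s=b_{n-1}^{-1}\log b_n$ gives
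\[
P(V'>b_n/8)\leqslant\exp(b_n-2c_nb_n\log b_n)\leqslant p_n.
\]
Also $EV''\leqslant2p_nb_n$, so that $P(V>b_n/4)\leqslant17p_n$ by Markov's inequality. On the other hand, one jump of size $b_n$ before time $\log2$ forces $V>b_n/2$. Hence $P(V>b_n/2)\geqslant1-2^{-p_n}\geqslant p_n/2$, and
\[
P(V>b_n/2)\big/P(V>b_n/4)\geqslant1/34.
\]
However, both $\theta$ and $D=\theta\psi'(\theta)-\psi(\theta)$ are increasing in $x$, so that $h(b_n/2)/h(b_n/4)\to0$. The function $y^{cy}$ in (C2) therefore cannot be replaced by $y^{\epsilon(y)y}$.

\end{document}
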